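\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newcommand{\mI}{\mathbb I}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\noindent{\sffamily\bfseries\Large Optimal multiple testing with randomized and adaptive sample sizes}

\vspace{3mm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A study of $K$ hypotheses has to decide how to divide its observations and how to analyze them. We optimize the two choices together, under strong control of the family-wise error rate, and find to first order the smallest sample size that attains a given average power. For normal means with effect $\delta$, the answer is an explicit multiple of $2\delta^{-2}\log W$ observations per hypothesis. Here $W$ is the larger of the expected number of true null hypotheses and a quantity that depends only on the type of design. That quantity is $K^{1/4}$ if the sample sizes are prespecified, but only $\log K$ if they may be drawn at random before any data are seen. So when few null hypotheses are expected to be true, every prespecified allocation is inefficient by an unbounded factor, whatever procedure follows it. With one interim analysis the two values become $(\log K)^{1/4}$ and $\log\log K$, and each further analysis takes one more logarithm. For structured priors, the same quantities measure the price of strong control relative to a Bayesian analysis. The lower bounds apply to all procedures. They are attained by a Bonferroni rule whose divisor is estimated from an audit of a few hypotheses. The rule is valid in finite samples, and its randomized version can be made valid under arbitrary dependence.
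\end{abstract}

\section{Introduction}

The protocol of a study with several hypotheses settles how many observations each hypothesis receives and how the results are turned into claims. In a confirmatory study the claims must come with strong control of the family-wise error rate (FWER). Power is computed under planning assumptions, most often that every null hypothesis is false, but the error guarantee has to survive if these assumptions are wrong. The investigator wants the smallest study that meets both demands.

One approach fixes the procedure and optimizes the allocation. In this way \citet{Futschik05} found that with a limited budget it pays to test only some of the hypotheses.

A second approach fixes the allocation and optimizes the procedure. \citet{Rosenblum14} and \citet{Rosset22} computed optimal multiple testing procedures for two and three hypotheses. More recently, \citet{Dubey26} gave an algorithm for general $K$ in the exchangeable case, and \citet{Karmakar25} constructed powerful monotone closed tests.

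A third approach lets the allocation depend on interim data \citep{Zehetmayer08,Bartroff10,Jamieson18,Xing23}. For two subpopulations and two stages, \citet{Rosenblum20} optimized the design and the procedure numerically.

\citet{Heller23} formulated the joint optimization of the allocation and the procedure for $K$ hypotheses. They asked when an equal split is best, and whether it is better to test all hypotheses weakly or some of them well. They studied these questions for $K=2$. Here we answer them as $K\to\infty$, for single-stage designs and for designs with any number of interim analyses.

The answer involves a choice that is absent from their formulation: the sample sizes can be drawn at random. For a Bayesian criterion this is useless, since a mixture of designs is never better than its best component. Under strong FWER control it changes the order of the required sample size. Table~\ref{tab-rates} shows the first cases of our main result, Theorem~\ref{thm-main}. Randomizing the sample sizes, with no look at the data, achieves the same order as an interim analysis.

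\begin{table}[ht]
\centering
\caption{\label{tab-rates} Leading term of the number of observations per hypothesis when all $K$ null hypotheses are false with effect $\delta$. Rows 2--5 are optimal over all procedures with strong FWER control at level $\alpha$. For average power $\gamma$, the exact first-order constant in these rows has the additional factor $(\gamma-\alpha)/(1-\alpha)$.}
\vspace{2mm}
\begin{tabular}{llll}
\hline
Stages & First-stage allocation & Effective multiplicity & $\delta^2\times$ observations\\
\hline
1 & equal, Bonferroni test & $K$ & $2\log K$\\
1 & prespecified & $K^{1/4}$ & $\frac12\log K$\\
1 & randomized & $\log K$ & $2\log\log K$\\
2 & prespecified & $(\log K)^{1/4}$ & $\frac12\log\log K$\\
2 & randomized & $\log\log K$ & $2\log\log\log K$\\
\hline
\end{tabular}
\end{table}

Several of our tools are borrowed. The test is an adaptive Bonferroni procedure \citep{Storey02,Finner09,Guo09}, and inspecting a random subset is the idea of acceptance sampling. The lower bound starts from the second moment method for sparse mixtures \citep{Ingster97,Donoho04}. The second row of Table~\ref{tab-rates} involves little more than that method, and we include it as the benchmark for the rows below it. Iterated logarithms in the number of rounds are known for computing the OR of noisy bits \citep{Goyal10} and for finding the best of many coins \citep{Agarwal17}. Our multistage audit is an elimination scheme of the kind used there and in \citet{Malloy14}. In those problems a single overlooked item is an error, and one round costs order $\log K$ per item even with randomization. Randomization has also been used to improve multiple tests for a given data set \citep{Xu23}, and our lower bounds allow for this. To our knowledge, the gain from randomizing the design and the sharp sample sizes for randomized and multistage designs are new.

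In \S~\ref{sec-elements} we set up the optimization problem, and in \S~\ref{sec-main} we solve it for the two-group model. In \S~\ref{sec-prior} we turn to priors with structure, and in \S~\ref{sec-dependence} to dependent and binary observations. Limitations are discussed in \S~\ref{sec-discuss}.

\subsection{Motivating example: one treatment and many subgroups}

Suppose that a treatment is expected to have standardized effect $\delta$ in each of $K$ disjoint subgroups, and that efficacy is to be claimed in as many of them as possible. If the expectation is right there are no true null hypotheses to adjust for. The difficulty is to demonstrate this cheaply.

Give every subgroup $n$ observations, from which its $p$-value is computed. Before the study starts, also select each subgroup for an audit with probability $1/\log K$, and give the selected ones about $16\delta^{-2}\log K$ extra observations. On average this costs only $16\delta^{-2}$ observations per subgroup. Let $F$ count the audited subgroups whose extra observations have mean at most $\delta/2$. Reject the null hypothesis in subgroup $i$ if
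\[
p_i\le \frac{\alpha}{2(1+F)\log K}.
\]
If the treatment fails in $m$ subgroups, about $m/\log K$ of them are caught. The threshold is then about $\alpha/\{2(m+\log K)\}$, and the FWER is controlled. If the treatment works everywhere, then $F=0$ with high probability, and $n\approx2\delta^{-2}\log\log K$ is enough.

A prespecified audit would not work, since strong control must cover the case in which all the failures lie outside it. We shall see that no other use of a prespecified allocation works either, and that the audit cannot be improved to first order.

\section{The elements of the design problem}\label{sec-elements}

For $i\in[K]=\{1,\ldots,K\}$ there is a stream of observations $X_{i1},X_{i2},\ldots$ with distribution $N(\mu_i,1)$. All observations are independent, except in \S~\ref{sec-dependence}. The null hypotheses are $H_i:\mu_i\le0$. A \emph{policy} consists of a design, which determines the number $n_i$ of observations taken from stream $i$, and a decision rule, which determines the set $R$ of rejected hypotheses. Both may use an auxiliary random variable $U$ that is independent of the data.

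\subsection{The power objective}

Fix a planning effect $\delta>0$. For $A\subseteq[K]$, let $\mP_A$ be the distribution under which $\mu_i=\delta$ for $i\in A$ and $\mu_i=0$ otherwise. The investigator has a prior for $A$, and the objective is the average power
\[
\Pi=\frac{\mE|R\cap A|}{\mE|A|}.
\]
In the \emph{two-group model} each $H_i$ is true with probability $\pi_0$, independently. Up to normalization, $\pi_0=0$ and $\pi_0=1/2$ give the objectives $\Pi_{avg}$ and $\Pi_1$ of \citet{Heller23}. We allow $\pi_0$ to depend on $K$.

\subsection{The constraints}

Fix $\alpha\in(0,1)$. A policy is \emph{valid} if
\begin{equation}\label{eq-fwer}
\mP_\mu\left(\mu_i\le0\text{ for some }i\in R\right)\le\alpha\qquad\text{for all }\mu\in\mR^K.
\end{equation}
The probability is over the data and $U$. Neither $\delta$ nor the prior enters this requirement. A policy has \emph{budget} $N$ if $\sum_in_i\le N$ for every realization.

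\subsection{Restrictions on the design}

An $L$-stage design chooses, at the start of each of $L$ stages, how many further observations to take from each stream. The choice may depend on $U$ and on everything observed so far. Let $n_{i,l}$ be the cumulative sample size of stream $i$ after stage $l$, so that $n_i=n_{i,L}$. We write $\cR_L$ for the class of all policies with $L$ stages, whose first stage may be \emph{randomized}. We write $\cP_L$ for the subclass in which the first-stage sizes $n_{i,1}$ are \emph{prespecified} constants. Then
\[
\cP_1\subset\cR_1\subset\cP_2\subset\cR_2\subset\cdots.
\]
The designs of \citet{Heller23} are those of $\cP_1$.

Put $\ell_0(s)=s$ and $\ell_{j+1}(s)=\max\{1,\log\ell_j(s)\}$. The \emph{effective multiplicity} of a class, for $s$ hypotheses, is
\begin{equation}\label{eq-M}
M(s)=\ell_{L-1}(s)^{1/4}\quad\text{for }\cP_L,\qquad M(s)=\ell_L(s)\quad\text{for }\cR_L .
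\end{equation}

\subsection{Formulation as an optimization problem}

For a given class and prior, let
\begin{equation}\label{eq-opt}
\Pi^*(N)=\sup\left\{\Pi:\text{ the policy is in the class, is valid, and has budget }N\right\}.
\end{equation}
For $\gamma\in(\alpha,1)$, let $N^*(\gamma)$ be the smallest $N$ with $\Pi^*(N)\ge\gamma$. Limits are taken as $K\to\infty$ with $\alpha$, $\gamma$ and $\delta$ fixed. The class, including its number of stages, may change with $K$.

\section{The case of many hypotheses}\label{sec-main}

We construct a policy in \S~\ref{subsec-policy}, and bound the performance of all policies in \S~\ref{subsec-bound}. The two results meet in \S~\ref{subsec-solution}. In \S~\ref{subsec-existing} we identify when familiar designs are optimal.

\subsection{The audited Bonferroni policy}\label{subsec-policy}

The policy has three parameters: a number $s$ with $2\le s\le K$, which bounds the anticipated number of false null hypotheses; a sample size $n$; and an audit budget $N_1$. It may also include a \emph{pilot}, that is, a single-stage sample with budget $N_0$ from which a set $C$ of candidates is chosen by any method. In $\cP_L$ the pilot allocation is prespecified. With no pilot, $C=[K]$.

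Write $\theta=\delta\sqrt n$ and $\ell_j=\ell_j(s)$. Let $J=L$ for $\cR_L$ and $J=L-1$ for $\cP_L$. If $\ell_j=1$ for some $j<J$, reduce $J$ to the first such $j$. In all cases $M(s)=\ell_J$ for $\cR_L$ and $M(s)=\ell_J^{1/4}$ for $\cP_L$. The steps are as follows.

\begin{enumerate}
\item In stage 1, take the pilot and $n$ further observations from every stream. Let $Z_i$ be the $z$-score of these $n$ observations, and let $p_i=1-\Phi(Z_i)$.
\item Flag some hypotheses. In $\cR_L$, do so before stage 1, independently with probability $\rho=1/\ell_J$. In $\cP_L$, do so after stage 1, flagging $H_i$ if $Z_i\le\theta-\sqrt{2\log\ell_J}$, and put $\rho=\Phi(\theta-\sqrt{2\log\ell_J})$. In both cases remove the flags outside $C$ at the end of stage 1.
\item Carry out audits $j=J,J-1,\ldots,1$, one per stage, starting in stage 1 for $\cR_L$ and in stage 2 for $\cP_L$. In audit $j$, take $k_j=\lceil16\ell_j/\delta^2\rceil$ new observations from each flagged stream, and remove its flag if their mean exceeds $\delta/2$. If an audit would bring the total number of audit observations above $N_1$, stop and reject nothing.
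\item Let $F$ be the number of flags that remain. Reject $H_i$ if
\begin{equation}\label{eq-rule}
i\in C\quad\text{and}\quad p_i\le\tau=\frac{\alpha\rho}{2(1+F)}.
\end{equation}
\end{enumerate}

The budget is $N_0+Kn+N_1$. Each audit is exponentially larger than the one before, and is reached by correspondingly fewer false null hypotheses.

\begin{prop}\label{prop-upper}
Let $K\ge3$.
\begin{enumerate}
\item[(a)] The audited Bonferroni policy is valid for all parameters and every pilot.
\item[(b)] Condition on $A$ and the pilot, and suppose that $|A|\le s$ and $|C\setminus A|\le m\le K/\log K$. For every $t\in(0,1)$, each $i\in A\cap C$ fails to be rejected with probability at most
\begin{equation}\label{eq-miss}
\frac{2t}{\alpha}\left(m+\frac2\rho\right)+\Phi\left(\sqrt{2\log(1/t)}-\theta\right)+b_\delta\frac K{N_1},
\end{equation}
where $b_\delta$ depends only on $\delta$.
\item[(c)] Suppose that $|A|\le s$ under the prior, that $m\le K$, and that $W=\max\{m,M(s)\}\to\infty$. For every $\eta>0$ there are valid policies in the class, with budget at most $N_0+(1+\eta)2K\delta^{-2}\log W$, such that
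\[
\mE|R\cap A|\ge\mE\left[\,|A\cap C|\,\mI(|C\setminus A|\le m)\right]-o(s).
\]
\end{enumerate}
\end{prop}

\begin{proof}
New observations are independent of the past. We may therefore regard the pilot, the samples that give the $Z_i$, and all potential audit samples as independent blocks drawn in advance. We analyze the policy without its stopping rule, which can only remove rejections, and account for stopping in (b).

We always have $\ell_{j-1}\le e^{\ell_j}$, with equality for $1\le j<J$. Read backwards from $j=J$, the $\ell_j$ are thus at least $1,1,e,e^e,\ldots$. Consequently
\begin{equation}\label{eq-sums}
\sum_{j=1}^Je^{-2\ell_j}<\frac12,\qquad\sum_{j=1}^J\frac1{\ell_j}<3,\qquad\sum_{j=1}^J\ell_j=O(\ell_1).
\end{equation}
Audit $j$ removes the flag of a true null hypothesis with probability at most $e^{-k_j\delta^2/8}\le e^{-2\ell_j}$. The same bound applies to the probability that it keeps the flag when $\mu_i=\delta$.

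(a) Condition on the pilot, and let $m_0\ge1$ be the number of true null hypotheses in $C$. Each is flagged with probability at least $\rho$. By \eqref{eq-sums} it ends with a flag with probability at least $\rho/2$, independently of the other streams. Fix one of them, $H_i$, and let $F_{-i}\le F$ count the final flags on the others. Then $F_{-i}$ is independent of $p_i$ and is stochastically at least $\mathrm{Bin}(m_0-1,\rho/2)$. We use the elementary inequality
\begin{equation}\label{eq-binomial}
\mE\frac1{1+\mathrm{Bin}(k-1,u)}=\frac{1-(1-u)^k}{ku}\le\frac1{ku}.
\end{equation}
It gives $\mP(i\in R)\le\mE[\alpha\rho/\{2(1+F_{-i})\}]\le\alpha/m_0$. Summing over $i$ proves \eqref{eq-fwer}.

(b) A hypothesis in $A$ is flagged in Step 2 with probability at most $1/\ell_J$. It survives audit $j$ with probability at most $e^{-2\ell_j}\le\ell_{j-1}^{-2}$. So it ends with a flag with probability at most $1/s$, also when $J=0$. When $J\geq1$, its expected number of audit observations is at most
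\[
\frac{k_J}{\ell_J}+\sum_{j=1}^{J-1}\frac{k_j}{\ell_j^2}\le4\left(\frac{16}{\delta^2}+1\right).
\]
A hypothesis outside $A$ is flagged with probability $\rho$. If it is outside $C$, it can only be audited in stage 1 of $\cR_L$, at expected cost $k_J/\ell_J$. The at most $m$ hypotheses in $C\setminus A$ cost at most $m\sum_jk_j$, which is of order $m\log K\le K$. The expected total cost of the audits is therefore at most $b_\delta K$, and the probability of stopping is at most $b_\delta K/N_1$.

Also $\mE F\le1+m\rho$, so $\mP(\tau<t)\le t\,\mE(1/\tau)\le(2t/\alpha)(m+2/\rho)$. Finally, $\mP(p_i>t)\le\Phi(\sqrt{2\log(1/t)}-\theta)$. Adding the three probabilities gives \eqref{eq-miss}.

(c) Choose $\xi>0$ with $(1+\xi)^2<1+\eta$, and put $n=\lceil2(1+\xi)\delta^{-2}\log W\rceil$. If $m>K/\log K$, then $\log W\sim\log K$. In that case omit the audits and reject when $p_i\le\alpha/K$. Each hypothesis in $A$ is then rejected with probability tending to one.

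Otherwise take $N_1=\xi Kn$ and $t=W^{-1-\xi/2}$ in (b). In $\cR_L$ we have $1/\rho=M(s)\le W$. In $\cP_L$ we have $\sqrt{2\log\ell_J}=2\sqrt{2\log M(s)}\le2\sqrt{2\log W}$, so that
\[
\rho\ge\Phi\left(-\sqrt{2\log W}\right)=W^{-1-o(1)}.
\]
In both cases all three terms of \eqref{eq-miss} tend to zero.
\end{proof}

\subsection{A bound for all valid policies}\label{subsec-bound}

Given $W>1$ and $\eta\in(0,1)$, call $i\in R\cap A$ a \emph{cheap discovery} if $\delta^2n_i\le2(1-\eta)\log W$. Let $\cE(W,\eta)$ be the event that there are at least $\eta|A|$ cheap discoveries. Any policy can make this event occur with probability $\alpha$, by rejecting everything on the toss of a coin. The next result says that no policy does better.

\begin{prop}\label{prop-lower}
Consider a sequence of valid policies, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] In the two-group model with $\pi_0\to\pi<1$ and $K\pi_0\to\infty$, and for any number of stages, $\limsup\mP(\cE(K\pi_0,\eta))\le\alpha$.
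\item[(b)] Let $A$ be any sequence of sets, let $s=|A|$, and let $M=M(s)$ be the effective multiplicity of the class. If $M\to\infty$ and $\mE_A\sum_{i\in A}n_i\le s(\log M)^2$, then $\limsup\mP_A(\cE(M,\eta))\le\alpha$.
\end{enumerate}
\end{prop}

Part (b) applies even to an investigator who guesses $A$ exactly. Its proof places almost $M$ true null hypotheses at random positions in $A$, and shows that the design does not notice them. It rests on three lemmas, whose proofs are in the Appendix. Let
\[
\lambda_i(n)=\exp\Big(-\delta\sum_{k\le n}X_{ik}+n\delta^2/2\Big)
\]
be the likelihood ratio of $\mu_i=0$ against $\mu_i=\delta$ after $n$ observations. For $i\in A$ we have $\mE_A\lambda_i(n)=1$ and $\mE_A\lambda_i(n)^2=e^{\delta^2n}$.

The first lemma limits the evidence behind a cheap discovery.

\begin{lemma}\label{lem-evidence}
There is a constant $y=y(\eta,\delta)\geq0$ with the following property. For every policy, every nonempty $A$ and every $W>1$, outside an event of $\mP_A$-probability at most $4/(\eta|A|)$, the event $\cE(W,\eta)$ implies that at least $\eta|A|/2$ cheap discoveries satisfy
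\begin{equation}\label{eq-weak}
\lambda_i(n_i)\ge e^{-y}W^{-1+3\eta/4}.
\end{equation}
\end{lemma}

The second shows that hidden true null hypotheses can only be exposed by large samples.

\begin{lemma}\label{lem-hide}
For every valid policy, all $B\subseteq A$, all $\varepsilon\in(0,1)$ and every integer $r\ge0$,
\begin{multline}\label{eq-hide}
\mE_A\Big[1-\prod_{i\in R\cap B:\ n_i\le r}\{1+\varepsilon\lambda_i(n_i)\}^{-1}\Big]\\
\le\alpha+\frac12\Big\{\exp\big(|B|\varepsilon^2e^{\delta^2r}\big)-1\Big\}^{1/2}+\frac{\varepsilon}{1-\varepsilon}\sum_{i\in B}\mP_{A\setminus\{i\}}(n_i>r).
\end{multline}
\end{lemma}

The third limits how fast a design can direct observations to a hidden true null hypothesis.

\begin{lemma}\label{lem-rounds}
Let $B\subseteq A$, $s=|A|$ and $I=s^{-1}\delta^2\,\mE_A\sum_{i\in A}n_i$. For positive $x_1,\ldots,x_L$, put
\[
q_l=\frac1s\sum_{i\in B}\mP_{A\setminus\{i\}}(\delta^2n_{i,l}>x_l).
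\]
For every $L$-stage design, $q_1\le I/x_1$, and $q_l\le q_{l-1}+(Ie^{x_{l-1}}/x_l)^{1/2}$ for $2\le l\le L$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop-lower}]
(a) Put $W=K\pi_0$. Given $U$ and the observed data, the states of the hypotheses are independent, because the sampling rule contributes no factor to the likelihood. The posterior odds that $H_i$ is true are $\pi_0\lambda_i(n_i)/(1-\pi_0)$. Under \eqref{eq-weak} these odds are at least $w=e^{-y}W^{3\eta/4}/K$.

Let $G$ be the observable event that at least $g=\eta(1-\pi)K/4$ rejected hypotheses satisfy \eqref{eq-weak}. On $G$, the posterior probability of a false rejection is at least $1-(1+w)^{-g}$. This tends to one, since $w\to0$ and $gw\to\infty$. Averaging \eqref{eq-fwer} over the prior gives $\mP(G)\le\alpha+o(1)$. Since $|A|\ge(1-\pi)K/2$ with probability tending to one, Lemma~\ref{lem-evidence} gives $\mP(\cE(W,\eta))\le\mP(G)+o(1)$.

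(b) Put $m=M^{1-\eta/2}$ and $\varepsilon=m/s\to0$, and write $\ell_j=\ell_j(s)$. Note that $I\le\delta^2(\log M)^2$. We shall choose $B$ and $x_1,\ldots,x_L$ so that, with $r=\lfloor x_L/\delta^2\rfloor$, every cheap discovery lies in $B$ and has $n_i\le r$, and
\begin{equation}\label{eq-goal}
m^2e^{x_L}/s\to0,\qquad mq_L\to0.
\end{equation}
This is enough. By \eqref{eq-goal}, the right side of \eqref{eq-hide} tends to $\alpha$. A cheap discovery that satisfies \eqref{eq-weak} with $W=M$ has $\varepsilon\lambda_i(n_i)\ge w=e^{-y}M^{\eta/4}/s$. Here $w\to0$ and $sw\to\infty$. By Lemma~\ref{lem-evidence}, the left side of \eqref{eq-hide} is at least
\[
\big\{1-(1+w)^{-\eta s/2}\big\}\big\{\mP_A(\cE(M,\eta))-4/(\eta s)\big\}=\mP_A(\cE(M,\eta))-o(1).
\]

It remains to make the choices. Since $M\to\infty$, all the iterated logarithms used below are large, and $\ell_{j-1}=e^{\ell_j}$ for them.

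\emph{The class $\cR_L$.} Take $B=A$ and $x_l=\ell_{L-l+1}/4$. Then $x_1=M/4$, and $e^{x_{l-1}}=\ell_{L-l+1}^{1/4}$ for $l\ge2$. Lemma~\ref{lem-rounds} gives
\[
q_L\le\frac{4I}M+2\sqrt I\sum_{j=1}^{L-1}\ell_j^{-3/8}\le\frac{4I}M+4\sqrt I\,e^{-3M/8}
\]
for large $M$, uniformly in $L$. Hence $mq_L\to0$. Also $e^{x_L}=s^{1/4}$ and $m\le M\le\log s$. This gives the first part of \eqref{eq-goal}, and shows that $2\log M\le x_L$ eventually, as the cheap discoveries require.

\emph{The class $\cP_L$.} Take $x_1=2(1-\eta)\log M$ and $B=\{i\in A:\delta^2n_{i,1}\le x_1\}$. This set is not random, it contains every cheap discovery, and $q_1=0$. If $L=1$, then $s=M^4$ and $m^2e^{x_1}/s=M^{-3\eta}\to0$, so we are done. If $L\ge2$, take $x_l=\ell_{L-l+1}/4$ for $l\ge2$, so that $x_2=M^4/4$. Lemma~\ref{lem-rounds} now gives
\[
q_L\le2\sqrt I\,M^{-1-\eta}+2\sqrt I\sum_{j=1}^{L-2}\ell_j^{-3/8}\le2\sqrt I\,M^{-1-\eta}+4\sqrt I\,e^{-3M^4/8}.
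\]
Hence $mq_L\to0$. The remaining conditions follow as for $\cR_L$, since again $e^{x_L}=s^{1/4}$ and $M\le\log s$.
\end{proof}

\subsection{The optimal sample size}\label{subsec-solution}

We can now solve problem \eqref{eq-opt} to first order.

\begin{theorem}\label{thm-main}
Consider the two-group model with $\pi_0\to\pi\in[0,1)$, and any sequence of classes $\cP_L$ or $\cR_L$. Let
\[
W=\max\{K\pi_0,\,M(K)\},\qquad K'=\begin{cases}K&\text{if }L=1,\\K(1-\pi_0)&\text{if }L\ge2.\end{cases}
\]
If $W\to\infty$ and $N\delta^2/(2K'\log W)\to c\in[0,\infty)$, then
\begin{equation}\label{eq-limit}
\Pi^*(N)\to\alpha+(1-\alpha)\min(c,1).
\end{equation}
Consequently, when $W\to\infty$, for every $\gamma\in(\alpha,1)$,
\begin{equation}\label{eq-Nstar}
N^*(\gamma)\sim\frac{\gamma-\alpha}{1-\alpha}\cdot\frac{2K'\log W}{\delta^2}.
\end{equation}
If $W$ is bounded, then $N^*(\gamma)/K$ is bounded away from zero and infinity.
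\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that each case distinction below has the same outcome for all $K$. Note that $|A|/\{K(1-\pi_0)\}$ is bounded and tends to one in probability.

\emph{No policy exceeds the limit.} Fix $\eta\in(0,1)$. We claim that $\mP(\cE(W,\eta))\le\alpha+o(1)$. If $W=K\pi_0$, this is Proposition~\ref{prop-lower}(a). Otherwise $\pi_0\to0$, so $|A|\ge K/2$ with probability tending to one. For such $A$, uniformly, $\log M(|A|)\sim\log W$, and hence $\cE(W,\eta)\subseteq\cE(M(|A|),\eta/2)$ for large $K$. Moreover $N=O(|A|\log M(|A|))$. Proposition~\ref{prop-lower}(b) holds for every sequence of sets, so it applies uniformly to these $A$ and proves the claim.

Let $D=\{i:\delta^2n_i>2(1-\eta)\log W\}$. The budget gives $|D|\le(c+o(1))K'/(1-\eta)$. If $L=1$, then $D$ is independent of $A$, so $|D\cap A|=(1-\pi_0)|D|+o_P(K)$. For every $L$ we conclude that
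\[
|D\cap A|\le\frac c{1-\eta}K(1-\pi_0)+o_P(K).
\]
Outside $\cE(W,\eta)$ we have $|R\cap A|\le\eta|A|+|D\cap A|$. Therefore
\[
\limsup\Pi\le\alpha+(1-\alpha)\min\{1,\ \eta+c/(1-\eta)\}.
\]
Now let $\eta\downarrow0$.

\emph{The limit is attained.} We first show that, at any fixed level $\alpha'\in(0,\alpha)$, the power can be brought arbitrarily close to $\min(c,1)$. We may assume $c>0$.

If $\pi_0\le1/\log K$, test only the first $K_1=\lfloor K\min\{1,c/(1+2\eta)\}\rfloor$ hypotheses. Apply Proposition~\ref{prop-upper}(c) to them with no pilot, $s=K_1$ and $m=2W$. The number of true null hypotheses exceeds $2W$ with probability tending to zero. The budget is met for large $K$, and the power tends to $\min\{1,c/(1+2\eta)\}$.

If $\pi_0>1/\log K$, then $\log W\sim\log K$. Put $n=\lceil2(1+\eta)\delta^{-2}\log K\rceil$. For $L=1$, give $n$ observations to as many hypotheses as the budget allows. For $L\ge2$, first take $\lceil\sqrt{\log K}\rceil$ observations from every stream, and keep the streams whose mean exceeds $\delta/2$. This costs $o(N)$, and the kept set differs from $A$ in $o_P(K)$ places. Then give $n$ new observations to as many kept hypotheses as the budget allows. In both cases reject when the $p$-value from the $n$ observations is at most $\alpha'/K$. The power tends to $\min\{1,c/(1+\eta)\}$.

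Finally, modify the decision rule so that with probability $\alpha-\alpha'$ it rejects everything. The result is valid at level $\alpha$. Letting $\eta\downarrow0$ and $\alpha'\downarrow0$ proves \eqref{eq-limit}. Since $\Pi^*$ is nondecreasing, \eqref{eq-Nstar} follows.

\emph{Bounded $W$.} Use Proposition~\ref{prop-upper}(b) with $s=K$ and no pilot. Here $\rho$ is bounded away from zero, and $\mP(|C\setminus A|>m)\le W/m$. Choose in turn a large $m$, a small $t$, a large $n$ and a large $N_1/K$, all independent of $K$. The power then exceeds $\gamma$ with budget $O(K)$.

Conversely, for $i\in A$ the Kullback--Leibler divergence from $\mP_A$ to $\mP_{A\setminus\{i\}}$, restricted to the observed data, is $\delta^2\mE_An_i/2$. By Pinsker's inequality and validity, it is at least $2\{\mP_A(i\in R)-\alpha\}_+^2$. Summing over $i\in A$, averaging over $A$ and using Jensen's inequality gives $N\delta^2\ge4K(1-\pi_0)(\Pi-\alpha)_+^2$.
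\end{proof}

In particular, the cost of multiplicity is a bounded factor if and only if $K\pi_0=O(1)$ and $L\ge\log^*K-O(1)$, where $\log^*K$ is the first $j$ with $\ell_j(K)=1$.

\begin{remark}
The term $\alpha$ in \eqref{eq-limit} comes from rejecting everything on the toss of a coin, which no investigator would do. Without that step our policies attain $\min(c,1)$. Given the allocation, the single-stage policies are then marginally nominal and weakly monotone in the sense of \citet{Heller23}. To make the $\cR_1$ rule a function of one $p$-value per hypothesis, use all the observations of a flagged stream both in $p_i$ and in the audit mean; the proof of Proposition~\ref{prop-upper} is unchanged. So for $L=1$ these two restrictions increase \eqref{eq-Nstar} by a factor of at most $\gamma(1-\alpha)/(\gamma-\alpha)$.
\end{remark}

\subsection{Objectives for which existing designs are optimal}\label{subsec-existing}

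Theorem~\ref{thm-main} and its proof answer the allocation questions of \citet{Heller23} for large $K$.

First, among prespecified single-stage designs it is optimal to split the budget equally among a fraction $\min(c,1)$ of the hypotheses and to drop the rest. If $c<1$ and the budget is spread equally over all $K$ hypotheses, then every true discovery is cheap for small $\eta$. No valid procedure then has power above $\alpha+o(1)$.

Second, if $\pi_0$ is bounded away from zero and one, as for $\Pi_1$, then Bonferroni's procedure on such a subset is optimal to first order, apart from the coin toss. This is the type of design studied by \citet{Futschik05}. Randomization gains nothing here. One interim analysis reduces the sample size by the factor $1-\pi_0$, and further analyses gain nothing.

Third, if $K\pi_0=K^{\nu+o(1)}$ with $0<\nu<1/4$, randomizing the sample sizes multiplies the optimal single-stage budget by $4\nu$. If $K\pi_0\le K^{o(1)}$, as for $\Pi_{avg}$, the ratio tends to zero. So in a completely exchangeable problem the equal split can be worse than a very unequal random one by an unbounded factor.

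\section{Optimal design for a structured prior}\label{sec-prior}

The gain from randomization does not require that almost all null hypotheses be false. It is enough that the false ones can be located cheaply with the help of the prior, for example because neighboring subgroups respond alike. For a single hypothesis, prior information typically cannot increase power under strict type I error control \citep{Kopp20}. We now determine how much of the multiplicity penalty it can remove.

Consider any prior with $|A|=s$ and $\mP(i\in A)=s/K$ for all $i$. The dependence among the states is arbitrary. As a Bayesian benchmark, let $N_B(\gamma)$ be the smallest budget with which a single-stage design can select a set $C$ such that
\[
\mE\left[\,|C\cap A|\,\mI(C\subseteq A)\right]\ge\gamma s .
\]
Thus discoveries are counted only if there is no error, but nothing is required when the prior is wrong. The criterion is linear in the policy, so $N_B$ is the same for prespecified and randomized designs.

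\begin{theorem}\label{thm-prior}
Suppose that $M(s)\to\infty$. Put $\kappa=2\delta^{-2}\log M(s)$, and fix $\alpha<\gamma<\gamma'<1$. For the classes $\cP_1$ and $\cR_1$,
\begin{equation}\label{eq-price}
\max\left\{N_B(\gamma-\alpha),\ (\gamma-\alpha-o(1))K\kappa\right\}\le N^*(\gamma)\le N_B(\gamma')+(1+o(1))K\kappa .
\end{equation}
For $L\ge2$ the same upper bound holds, and $N^*(\gamma)\ge(\gamma-\alpha-o(1))s\kappa$.
\end{theorem}

\begin{proof}
For the upper bound, use a prespecified design that attains $N_B(\gamma')$ as the pilot in Proposition~\ref{prop-upper}(c), with $m=0$.

A valid policy has $\mP(R\not\subseteq A)\le\alpha$, so $\mE[\,|R\cap A|\,\mI(R\subseteq A)]\ge(\Pi-\alpha)s$. This gives the first lower bound.

For the others, let $T=\mE\sum_{i\in A}n_i$. Always $T\le N$. If $L=1$, the allocation is independent of $A$, and so $T\le Ns/K$. It therefore suffices to show that $T\ge(\Pi-\alpha-o(1))s\kappa$, and we may assume $T\le s\kappa$. By Markov's inequality, $A$ satisfies the sample size condition of Proposition~\ref{prop-lower}(b) with prior probability $1-O(1/\log M(s))$. Hence $\mP(\cE(M(s),\eta))\le\alpha+o(1)$. Every true discovery that is not cheap uses more than $(1-\eta)\kappa$ observations, so
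\[
\Pi\le\alpha+o(1)+\eta+\frac{T}{(1-\eta)s\kappa}.
\]
Let $\eta\downarrow0$.
\end{proof}

Up to the shift in the power target, the optimal single-stage sample size lies between the maximum and the sum of two terms. One is the Bayesian cost. The other is the price of strong control, which does not depend on the form of the prior. It is $\frac12\delta^{-2}\log s$ per hypothesis with prespecified sample sizes, and $2\delta^{-2}\log\log s$ with randomized ones. The following corollary gives a class of priors for which the second term is the whole cost.

\begin{corollary}
Suppose in addition that $s\to\infty$ and that the prior is supported on a family $\cA$ with $\log|\cA|\le(\log s)^{1+o(1)}$. Then
\[
\gamma-\alpha-o(1)\le\frac{N^*(\gamma)}{K\kappa}\le1+o(1),
\]
where $\kappa=\frac12\delta^{-2}\log s$ for $\cP_1$ and $\kappa=2\delta^{-2}\log\log s$ for $\cR_1$.
\end{corollary}

\begin{proof}
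The lower bound is in \eqref{eq-price}. For the upper bound, take a pilot of $n_0=\lceil8/\delta^2\rceil$ observations per stream, and let $C$ maximize the likelihood over $\cA$. A set that differs from $A$ in $d$ places has likelihood at least that of $A$ with probability $\Phi(-\delta\sqrt{n_0d}/2)\le e^{-d}$. With $m=\log(s|\cA|)$, the set $C$ therefore differs from $A$ in more than $m$ places with probability at most $1/s$. We have $m=o(s)$, $Kn_0=o(K\kappa)$ and $\log\max\{m,M(s)\}\sim\log M(s)$. Apply Proposition~\ref{prop-upper}(c).
\end{proof}

For example, the corollary applies when the hypotheses are arranged on a circle and the effect is expected on an arc of unknown position and length $s\ge\sqrt K$. The FWER remains controlled if the effect turns out to have no such structure.

\section{Dependent and binary observations}\label{sec-dependence}

Suppose now that the hypotheses concern different measurements on the same subjects, and that the budget counts measurements. The subjects are independent, the measurement for $H_i$ is $N(\mu_i,1)$, and the dependence within a subject is arbitrary and unknown. The pilot, the sample for the $p$-values and each audit use separate groups of subjects. Randomized designs lose nothing to first order in this setting.

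\begin{prop}
In the audited Bonferroni policy for $\cR_L$, take
\[
k_j=\left\lceil\frac{8\{2\ell_j+\log(4/\alpha)\}}{\delta^2}\right\rceil,\qquad\tau=\frac{\alpha\rho}{4(1+F)}.
\]
The resulting policy is valid under arbitrary dependence, and Proposition~\ref{prop-upper}(c) continues to hold. In particular, the limit \eqref{eq-limit} for $\cR_L$ is attained with no assumption on the dependence.
\end{prop}

\begin{proof}
Ignore the stopping rule, condition on the pilot, and let $C$ contain $m_0\ge1$ true null hypotheses. Call one of them \emph{visible} if all $J$ of its potential audit means are at most $\delta/2$. By \eqref{eq-sums}, each fails to be visible with probability at most $\alpha/4$. By Markov's inequality, at least $h=\lceil m_0/2\rceil$ of them are visible, except on an event of probability at most $\alpha/2$.

Choose $h$ of the $m_0$ hypotheses as a function of the data blocks, taking visible ones whenever there are enough. Let $F'$ be the number of these that are flagged in Step 2. The flags are independent of the data, so $F'\sim\mathrm{Bin}(h,\rho)$ independently of all $p$-values. Outside the exceptional event, $F\ge F'$. By \eqref{eq-binomial},
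\[
\mathrm{FWER}\le\frac\alpha2+m_0\,\mE\frac{\alpha\rho}{4(1+F')}\le\frac\alpha2+\frac{\alpha m_0}{4(h+1)}\le\alpha .
\]
The power calculations in Proposition~\ref{prop-upper} and Theorem~\ref{thm-main} use only the distribution of each stream separately, so only their constants change. The same is true of the validity of the Bonferroni policies used there.
\end{proof}

\begin{remark}
For independent Bernoulli streams, with null rates at most $u_0$ and planning rate $u_1$, where $0<u_0<u_1<1$, Theorem~\ref{thm-main} holds for the classes $\cR_L$ with $\delta^2/2$ replaced by $d=\mathrm{KL}\{\mathrm{Ber}(u_1)\,\|\,\mathrm{Ber}(u_0)\}$. In the lower bound, $d$ replaces $\delta^2/2$ in the definition of a cheap discovery and in Lemma~\ref{lem-evidence}, and $\log\mE_A\lambda_i(1)^2$ replaces $\delta^2$ in Lemmas~\ref{lem-hide} and \ref{lem-rounds}. In the policy, sample means are compared with $(u_0+u_1)/2$, and $k_j=\lceil4\ell_j/(u_1-u_0)^2\rceil$ gives the same audit error bounds by Hoeffding's inequality. The exact binomial $p$-value satisfies $-n^{-1}\log p_i\to d$ in probability at the planning rate, which replaces the normal tail bound in \eqref{eq-miss}. We do not claim that the exponent $1/4$ for $\cP_L$ carries over.
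\end{remark}

\section{Discussion}\label{sec-discuss}

Strong FWER control makes a study pay for true null hypotheses of two kinds: those the investigator expects, and those the design could fail to notice. In Theorem~\ref{thm-main} their numbers are $K\pi_0$ and $M(K)$, and only the larger one matters. Once the design is fixed, no improvement of the testing procedure can take the second number below the value in \eqref{eq-M}. Changing the design can reduce it exponentially.

The setting in which this matters is one where the claims are well predicted in advance. Besides confirmatory trials, a natural example is the validation of a long list of findings from an earlier study, which then plays the role of the pilot.

Our results have three limitations. First, validity is exact but optimality is asymptotic. Iterated logarithms grow slowly, and lower-order terms can outweigh the difference between two rows of Table~\ref{tab-rates} unless $K$ is very large. We have not tuned the constants in the audit, and we do not claim a saving for a trial with a handful of endpoints.

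Second, the guarantee averages over the allocation, as the guarantee of a randomization test averages over the treatment assignment. The allocation must really be drawn at random, after the hypotheses are fixed. If the FWER must be controlled conditionally on it, a policy in $\cR_1$ is a mixture of valid policies in $\cP_1$, and the gain disappears.

Third, for a general prior \eqref{eq-price} leaves a gap of about a factor of two when the Bayesian cost and the price of strong control are comparable. Closing it would require using the same observations to choose the candidates and to test them. Designs with a shared control arm, where the allocation also determines the correlation, are another open case.

\appendix

\section{Proof of Lemma \ref{lem-evidence}}

For $i\in A$, the strong law of large numbers gives $-n^{-1}\log\lambda_i(n)\to\delta^2/2$ under $\mP_A$. Hence
\[
Y_i=\sup_{n\ge0}\left\{-\log\lambda_i(n)-(1+\eta/4)n\delta^2/2\right\}
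\]
is finite almost surely. The $Y_i$ are independent, with a common distribution that depends only on $\eta$ and $\delta$. Choose $y\geq0$ with $\mP_A(Y_i>y)\le\eta/4$. By Chebyshev's inequality, the probability that more than $\eta|A|/2$ of them exceed $y$ is at most $4/(\eta|A|)$. Otherwise, on $\cE(W,\eta)$, at least $\eta|A|/2$ cheap discoveries have $Y_i\le y$. For each of these,
\[
-\log\lambda_i(n_i)\le y+(1+\eta/4)(1-\eta)\log W\le y+(1-3\eta/4)\log W .\qquad\qed
\]

\section{Proof of Lemma \ref{lem-hide}}

Define a distribution $\mQ$ as follows. Put each $i\in B$ in a set $S$ independently with probability $\varepsilon$. For $i\in S$, let the first $r$ observations of stream $i$ have mean $0$ and the later ones mean $\delta$. Generate $U$ and the other streams as under $\mP_A$.

Under $\mQ$ the streams are independent, and stream $i\in B$ has density $1-\varepsilon+\varepsilon\lambda_i(r)$ with respect to its law under $\mP_A$. The second moment of this density is $1+\varepsilon^2(e^{\delta^2r}-1)$. By the Cauchy--Schwarz inequality, the total variation distance between the two laws of $U$ and all the streams is at most
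\[
\Delta=\frac12\Big\{\exp\big(|B|\varepsilon^2e^{\delta^2r}\big)-1\Big\}^{1/2}.
\]

Let $G$ be the event that $R\cap S\ne\emptyset$ and $n_i\le r$ for all $i\in S$. Given $S$, this event depends on the streams in $S$ only through their first $r$ observations, since a design must request an observation before seeing it. So its conditional probability is the same as under $\mP_{A\setminus S}$. There the hypotheses in $S$ are true, and validity gives $\mQ(G)\le\alpha$.

Let $h\in[0,1]$ be the conditional probability of $G$ under $\mQ$, given $U$ and the observed data. Then $\mE_Ah\le\mQ(G)+\Delta\le\alpha+\Delta$. Under this conditioning the events $\{i\in S\}$, $i\in B$, are independent, with odds $\varepsilon\lambda_i(\min\{n_i,r\})/(1-\varepsilon)$. Therefore
\[
h\ge1-\prod_{i\in R\cap B:\ n_i\le r}\{1+\varepsilon\lambda_i(n_i)\}^{-1}-\frac\varepsilon{1-\varepsilon}\sum_{i\in B}\lambda_i(r)\,\mI(n_i>r).
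\]
The event $\{n_i>r\}$ also depends on stream $i$ only through its first $r$ observations. Hence $\mE_A[\lambda_i(r)\mI(n_i>r)]=\mP_{A\setminus\{i\}}(n_i>r)$. Taking expectations under $\mP_A$ gives \eqref{eq-hide}.\qed

\section{Proof of Lemma \ref{lem-rounds}}

The first-stage allocation depends only on $U$, so it has the same law under $\mP_A$ and $\mP_{A\setminus\{i\}}$. Markov's inequality gives $q_1\le I/x_1$.

For $l\ge2$ and $i\in B$, let
\[
G_i=\{\delta^2n_{i,l-1}\le x_{l-1},\ \delta^2n_{i,l}>x_l\},\qquad r'=\lfloor x_{l-1}/\delta^2\rfloor .
\]
Then $q_l\le q_{l-1}+s^{-1}\sum_{i\in B}\mP_{A\setminus\{i\}}(G_i)$. The size $n_{i,l}$ is chosen from the data of the first $l-1$ stages. So $G_i$ depends on stream $i$ only through its first $r'$ observations, and
\[
\mP_{A\setminus\{i\}}(G_i)=\mE_A[\lambda_i(r')\mI(G_i)]\le\{e^{x_{l-1}}\,\mP_A(G_i)\}^{1/2}
\]
by the Cauchy--Schwarz inequality. Finally, by Jensen's and Markov's inequalities,
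\[
\frac1s\sum_{i\in B}\mP_A(G_i)^{1/2}\le\Big\{\frac1s\sum_{i\in A}\mP_A(\delta^2n_i>x_l)\Big\}^{1/2}\le(I/x_l)^{1/2}.\qquad\qed
\]

\end{document}
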